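# Learning Random Boltzmann Machines with Hidden Spins at Any Constant Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameter recovery for Ising models in which many of the spins are never observed. For a restricted Boltzmann machine with Gaussian weights, $n$ visible spins and $\alpha n$ hidden spins, we recover the weight matrix to any constant relative error in polynomial time. Both $\alpha$ and the inverse temperature are arbitrary constants.

For any polynomial number of hidden spins, we recover every weight to inverse-polynomial accuracy, and so learn the model in total variation. This takes quasipolynomial time in general, and polynomial time once there are $n^{1+\Omega(1)}$ hidden spins. The method also finds the hidden spins of a Sherrington-Kirkpatrick model when a small constant fraction of its spins is unobserved.

To our knowledge, no efficient algorithm was known for these problems even at high temperature.

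## 1 Introduction

A Boltzmann machine [AHS85] is an Ising model whose spins are divided into visible spins $x\in\{\pm1\}^n$ and hidden spins $y\in\{\pm1\}^m$:
$$\Pr[x,y]\propto\exp\Big(\tfrac12x^\top Ax+y^\top Wx+\tfrac12y^\top By\Big).$$
The matrices $A$ and $B$ are symmetric with zero diagonal. When $A=B=0$ the model is a *restricted* Boltzmann machine (RBM).

The learner receives iid samples of $x$ alone and must discover the hidden spins, that is, the rows $w_1,\dots,w_m$ of $W$. Permuting or negating hidden spins does not change the law of $x$. We therefore measure error by
$$\operatorname{dist}(\widehat W,W)=\min_\Pi\|\widehat W-\Pi W\|_F,$$
where $\Pi$ ranges over signed permutation matrices.

In the worst case this problem is out of reach. The weights need not be identifiable, and even sparse RBMs can encode sparse parity with noise [BKM19].

### 1.1 Random Weights and Hidden Spins

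When all spins are visible, random weights remove the worst-case barrier to learning. Chandrasekaran and Klivans [CK24] showed that the Sherrington-Kirkpatrick (SK) model can be learned in polynomial time far into its low-temperature phase. Their proof ignores the global structure of the Gibbs measure and uses only that local fields are subgaussian. We ask whether random weights also remove the barrier created by hidden spins.

**Definition 1.1.** Let $N=n+m$ and $\beta>0$.

- In $\mathsf{RBM}(n,m,\beta)$, we have $B=0$, and the entries of $W$ are iid $\mathcal N(0,\sigma^2)$ with $\sigma^2=\beta^2/\sqrt{nN}$. The matrix $A$ is either zero or has independent $\mathcal N(0,\beta^2/n)$ entries above the diagonal.
- In $\mathsf{SK}(n,m,\beta)$, all couplings among the $N$ spins are iid $\mathcal N(0,\sigma^2)$ with $\sigma^2=\beta^2/N$.

The learner knows $n$, $m$ and $\beta$.

For $m=\Theta(n)$ and $A=0$, the first model is the bipartite SK model. For larger $m$, the normalization keeps the induced couplings $\sum_aW_{ai}W_{aj}$ at variance of order $\beta^4/n$, so large $\beta$ still plays the role of low temperature.

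Hidden spins bring two difficulties. The law of $x$ has interactions of every order, and the weights are not among their coefficients. Moment methods, the usual tool for latent variables, need control of correlations that is unavailable at low temperature.

### 1.2 Our Results

Probabilities are over the weights, the samples and the algorithm, and $n$ is sufficiently large. Running times include the number of samples, and their exponents may depend on the fixed constants.

**Theorem 1.2.** *Fix any $\alpha,\beta,\epsilon>0$ and let $m=\lceil\alpha n\rceil$. There is a polynomial-time algorithm that, given visible samples from $\mathsf{RBM}(n,m,\beta)$, outputs $\widehat W$ with $\operatorname{dist}(\widehat W,W)\le\epsilon\|W\|_F$ with probability at least $1-\epsilon$.*

In particular, the hidden spins may outnumber the visible ones by any constant factor. The next theorem recovers the whole model.

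**Theorem 1.3.** *Fix $\beta>0$ and an integer $K\ge1$, and let $1\le m\le n^K$. There is an algorithm that, given visible samples from $\mathsf{RBM}(n,m,\beta)$, outputs $\widehat A,\widehat W$ such that with probability $1-O(1/n)$:*

1. *$\operatorname{dist}(\widehat W,W)\le n^{-K}$ and $\|\widehat A-A\|_F\le n^{-K}$;*
2. *after permuting and negating hidden spins, the learned and true laws of $(x,y)$ are within $n^{-K}$ in total variation.*

*The running time is $n^{O(\log^2n)}$. If $m\ge n^{1+1/K}$, it is $n^{O(1)}$.*

The algorithm of Theorem 1.2 also tolerates interactions among the hidden spins.

**Theorem 1.4.** *For all $\beta,\epsilon>0$ there is $\alpha_0>0$ such that, for every fixed $\alpha\in(0,\alpha_0]$, the conclusion of Theorem 1.2 holds for $\mathsf{SK}(n,\lceil\alpha n\rceil,\beta)$.*

We leave two things open. For $m=\Theta(n)$, we do not reach inverse-polynomial accuracy in polynomial time. In the SK model, we do not recover the couplings between two hidden spins.

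The idea behind Theorem 1.2 is as follows. The third derivative of the log-density of $x$ is close to a combination of the tensors $w_a^{\otimes3}$. Its entries have size about $1/n$, while constant-degree regression predicts each spin only to constant accuracy. We show that this accuracy is enough. The law of $x$ is a mixture of product measures with moderate fields, and on such a mixture a low-degree polynomial with small values has small derivatives, with no loss in the dimension. Nothing is needed about the mixing weights, which carry the low-temperature structure.

### 1.3 Related Work

Algorithms for fully observed models include [KM17, GM24, CK24, DKY25]. Our Lemma 2.5 is the partition function argument of [CK24].

With hidden spins, provable results are known for bounded-degree ferromagnetic RBMs [BKM19] and for RBMs with sparse latent structure [BB20]. The closest work is by Goel, Klivans and Koehler [GKK20]. They predict one visible spin from the others by polynomial logistic regression, and our first step follows theirs. Their degree grows with the $\ell_1$ norm of the weights, which is of order $\sqrt n$ in Theorem 1.2, and they do not recover hidden weights. Statistical physics treatments of RBM learning are surveyed in [DF21].

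Derivative tensors have been used to learn two-layer networks when the input density is known [JSA15] or the network can be queried [FVD21]. Here there are no labels or queries, and the density is the unknown. Our tensor steps use random contractions as in [MSS16], spectral truncation as in [SS17], and a variant of Jennrich's simultaneous diagonalization. The decomposition into product measures is the Hubbard-Stratonovich transform, used as in [BB19].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ may change from line to line. They depend on $\beta$, $K$ and an upper bound on $\alpha$, but not on a lower bound on $\alpha$ or on the parameters $\eta,D$ introduced below. The letter $L$ denotes a factor $n^{o(1)}$, which may also change.

Let
$$\phi=\log\cosh,\qquad r=\sigma\sqrt n\le\beta,\qquad u_a=w_a\cdot x,\qquad u_a^i=u_a-W_{ai}x_i.$$
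The law of $x$ is $\mu\propto e^F$. When $B=0$ we have $F=F_0$, where
$$F_0(x)=\tfrac12x^\top Ax+\sum_a\phi(w_a\cdot x).$$
The average over $\mu$ is $\langle\cdot\rangle$. The expectation $\mathbb E$ is over the weights, the training data and a fresh sample.

Let $\partial_if(x)=\frac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)$ and $h_i=\partial_iF$. The conditional mean of $x_i$ given the other visible spins is $\tanh h_i$. The tensor $\nabla^lf$ has entries $\partial_{i_1}\cdots\partial_{i_l}f$, which vanish when an index repeats. For distinct indices and smooth $g$,
$$\partial_{i_1}\cdots\partial_{i_l}\,g(w\cdot x)=w_{i_1}\cdots w_{i_l}\int_{[0,1]^l}g^{(l)}\Big(w\cdot x-2\sum_jt_jw_{i_j}x_{i_j}\Big)dt.\tag{1}$$
We also use the Fourier representation
$$\phi''(u)=\int e^{\mathrm i\xi u}\,\nu(d\xi),\qquad\nu(d\xi)=\frac{\xi\,d\xi}{2\sinh(\pi\xi/2)}.\tag{2}$$

Let $\mathcal G$ be the event that
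$$\|A\|\le C,\qquad\max|A_{ij}|\le C\sqrt{\tfrac{\log n}n},\qquad\|W\|\le C\sigma\sqrt N,$$
$$\max|W_{ai}|\le C\sigma\sqrt{\log n},\qquad\max_{a,b}\big|w_a\cdot w_b-r^2\mathbb 1_{a=b}\big|\le Cr^2\sqrt{\tfrac{\log n}n}.$$
For Theorems 1.2 and 1.4 we also include the bounds $\max_i\sum_aW_{ai}^4\le Cm/n^2$ and $\|B\|\le C\sqrt\alpha$. Standard Gaussian estimates [Ver18] give $\Pr[\mathcal G]\ge1-O(1/n)$. We write $\mathbb E_{\mathcal G}X=\mathbb E[\mathbb 1_{\mathcal G}X]$.

**Fact 2.1** (Gaussian series [Tro15])**.** *For symmetric $n\times n$ matrices $M_i$ and iid standard Gaussians $g_i$, we have $\mathbb E\|\sum g_iM_i\|\le\sqrt{2\log(2n)}\,\|\sum M_i^2\|^{1/2}$.*

**Fact 2.2** (Cotlar-Stein)**.** *Symmetric matrices $E_a$ satisfy $\|\sum_aE_a\|\le\max_a\sum_b\|E_aE_b\|^{1/2}$.*

**Fact 2.3** ([EKZ22], applied to linear functions)**.** *If $\|B\|\le1/4$, then for every $u$ the measure proportional to $e^{y^\top By/2+u\cdot y}$ on $\{\pm1\}^m$ has covariance at most $2I$.*

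**Fact 2.4** ([SB14, Chapter 14])**.** *For a convex $\rho$-Lipschitz loss on a Euclidean ball of radius $R$, projected stochastic gradient descent with $t$ samples has expected excess risk at most $R\rho/\sqrt t$.*

For a spin $v$, let $\mathbb E^{-v}$ be the expectation in which the other spins are drawn from the model with $v$ deleted. They are then independent of the couplings at $v$.

**Lemma 2.5** (after [CK24])**.** *Let $\Sigma$ be the sum of the variances of the couplings at $v$. Every function $G\ge0$ of the couplings and the other spins satisfies $\mathbb EG\le e^\Sigma(\mathbb E^{-v}G^2)^{1/2}$.*

*Proof.* Let $\ell$ be the local field at $v$. Restoring $v$ reweights the other spins by $\cosh\ell$, divided by a normalizer that is at least $1$. Hence $\mathbb EG\le\mathbb E^{-v}[G\cosh\ell]$. Under $\mathbb E^{-v}$ we have $\ell\sim\mathcal N(0,\Sigma)$, so Cauchy-Schwarz finishes the proof. ∎

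A hidden spin always has $\Sigma\le C$. Apply the lemma to hidden spin $a$, both in the full model and in the model without visible spin $i$. This shows that $U_{ai}=|u_a^i|+|W_{ai}|$, which dominates $|u_a|$, satisfies
$$\|U_{ai}\|_p\le Cr\sqrt p\quad\text{for all }p\ge1,\text{ under both }\mathbb E\text{ and }\mathbb E^{-i}.\tag{3}$$

## 3 Learning Linearly Many Hidden Spins

We first describe the regression step, which all three theorems share. We then turn its output into an estimate of a third-order tensor, and finally decompose that tensor.

### 3.1 Regression on the Visible Spins

A worst-case analysis must approximate $\phi$ on an interval of length about $\|w_a\|_1$. By (3), we need an approximation only against subgaussian tails.

**Lemma 3.1.** *There is a constant $C_1$ with the following property. Let $\eta\in(0,1/3)$ and $\Xi=\log(1/\eta)$, and let $D\ge1$ be an integer with*
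$$\big(C_1\Xi r/\sqrt D\big)^D\le\eta.\tag{4}$$
*Then there are a polynomial $q$ of degree at most $D+2$, with coefficients at most $1/\eta$ in absolute value, and an increasing function $\mathcal E$ such that $\psi=\phi-q$ satisfies*
$$|\psi'(u)|,\ |\psi'''(u)|\le\mathcal E(|u|),\qquad\|\mathcal E(U_{ai})\|_{16}\le C\eta\ \text{ under both }\mathbb E\text{ and }\mathbb E^{-i}.$$

*Proof.* Define $q$ by $q(0)=q'(0)=0$ and
$$q''(u)=\int_{|\xi|\le\Xi}\sum_{l\le D}\frac{(\mathrm i\xi u)^l}{l!}\,\nu(d\xi).$$
Its coefficients are real and bounded by $e^\Xi$. We have $\int_{|\xi|>\Xi}(1+|\xi|)\,d\nu\le Ce^{-\Xi}$. By (2) and Taylor's theorem we may therefore take
$$\mathcal E(s)=C(1+s)^2\big(e^{-\Xi}+(\Xi s)^D/D!\big).$$
By (3), $\|U_{ai}^D\|_{32}\le(Cr\sqrt D)^D$. The claim follows from Hölder's inequality, $D!\ge(D/e)^D$ and (4). ∎

Condition (4) always holds for some $D\le C\log^2(1/\eta)$. Put
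$$F_q(x)=\tfrac12x^\top Ax+\sum_aq(w_a\cdot x),\qquad P_i=\partial_iF_q.$$
Then
$$\partial_iF_0-P_i=\sum_aX_{ai},\qquad X_{ai}=\tfrac12\big[\psi(u_a^i+W_{ai})-\psi(u_a^i-W_{ai})\big].\tag{5}$$
Since $|X_{ai}|\le|W_{ai}|\,\mathcal E(U_{ai})$, we have $\|X_{ai}\|_8\le C\sigma\eta$ under both measures.

For each $i$, the algorithm minimizes the convex loss
$$\big\langle\phi(p)-x_ip+\eta^2p^4\big\rangle$$
over multilinear polynomials $p$ of degree at most $D+1$ in the other visible spins. This is logistic regression with a quartic penalty. On $\mathcal G$, the coefficients of $P_i$ lie in a known ball of radius $(n^D/\eta)^{O(1)}$. By Fact 2.4, time $(n^D/\eta)^{O(1)}$ suffices to find $p_i$ whose expected loss exceeds that of $P_i$ by at most $\eta^2$.

Define $\operatorname{kl}(h,p)=\phi(p)-\phi(h)-(p-h)\tanh h$. The bounds $e^{-2|s|}\phi''(h)\le\phi''(h+s)\le1$ give
$$\frac{\min(|p-h|,|p-h|^2)}{4\cosh^2h}\le\operatorname{kl}(h,p)\le\frac{(p-h)^2}2.\tag{6}$$
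Up to a constant independent of $p$, the loss equals $\langle\operatorname{kl}(h_i,p)+\eta^2p^4\rangle$. Hence
$$\mathbb E_{\mathcal G}\big[\operatorname{kl}(h_i,p_i)+\eta^2p_i^4\big]\le\mathbb E_{\mathcal G}\big[(h_i-P_i)^2+\eta^2P_i^4\big]+\eta^2.\tag{7}$$

### 3.2 From Predictions to Third Derivatives

For the rest of this section $m=\lceil\alpha n\rceil$, so $1/C\le r\le C$ and every spin has $\Sigma\le C$. In the RBM, $\eta$ is an arbitrarily small constant. In the SK model, we take $\eta=\alpha$, with $\alpha$ small enough that $\|B\|\le1/4$ on $\mathcal G$.

Let $\ell_i=(Ax+W^\top y)_i$. Lemma 2.5 bounds $\mathbb E\cosh^{24}\ell_i$. Moreover, $\tanh h_i$ is a conditional expectation of $\tanh\ell_i$, and $t\mapsto(1-t^2)^{-12}$ is convex. So
$$\mathbb E\cosh^{24}h_i\le\mathbb E\cosh^{24}\ell_i\le C.\tag{8}$$

**Lemma 3.2.** $\sum_i\mathbb E_{\mathcal G}(p_i-P_i)^2\le Cn\eta^{6/5}$.

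*Proof.* Under $\mathbb E^{-i}$, condition on everything except the signs of the couplings at $i$. The terms $X_{ai}$ in (5) are then independent and symmetric. By the inequalities of Khintchine and Minkowski,
$$\Big\|\sum_aX_{ai}\Big\|_8\le C\sqrt m\,\sigma\eta\le C\eta.$$
The same argument gives $\|\partial_iF_0\|_8\le C$, because its terms are bounded by $|A_{ij}|$ and $|W_{ai}|$. Lemma 2.5 transfers these bounds to $\mathbb E$:
$$\|\partial_iF_0-P_i\|_4\le C\eta,\qquad\|P_i\|_4\le C.$$

In the RBM, $h_i=\partial_iF_0$. In the SK model, $F(x)-F_0(x)=G(Wx)$, where
$$G(u)=\log\sum_ye^{y^\top By/2+u\cdot y}-\sum_a\phi(u_a).$$
The gradient of $G$ is the mean of $\tanh(u+By)-\tanh u$, so its norm is at most $\|B\|\sqrt m$. Its Hessian has norm at most $2$ by Fact 2.3. On $\mathcal G$, each column of $W$ has squared norm at most $C\alpha$. Taylor's theorem now gives
$$\sum_i(h_i-\partial_iF_0)^2\le2\|W\|^2\|B\|^2m+Cn\alpha^2\le Cn\eta^2.$$

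Let $\overline{\mathbb E}$ denote $\mathbb E_{\mathcal G}$ together with the average over $i$. In both models, (7) yields
$$\overline{\mathbb E}\operatorname{kl}(h_i,p_i)\le C\eta^2,\qquad\overline{\mathbb E}p_i^4\le C.$$
Put $\Delta=|p_i-h_i|$. By (6), $\Delta^2\le4\operatorname{kl}(h_i,p_i)\cosh^2h_i\,(1+\Delta)$. Raising this to the power $3/5$ and multiplying by $\Delta^{4/5}$ gives
$$\Delta^2\le C\operatorname{kl}(h_i,p_i)^{3/5}\big[\cosh^3h_i\,(1+\Delta)^{7/2}\big]^{2/5}.$$
The bracket has bounded mean, by (8) and $\overline{\mathbb E}\Delta^4\le C$. Hölder's inequality gives $\overline{\mathbb E}\Delta^2\le C\eta^{6/5}$. Since $\overline{\mathbb E}(h_i-P_i)^2\le C\eta^2$, the lemma follows. ∎

The next lemma is the reason the temperature does not matter.

**Lemma 3.3.** *On $\mathcal G$, a sample $x$ can be coupled with a random vector $f\in\mathbb R^n$ such that $\mathbb E_{\mathcal G}\cosh^4f_j\le C$ for all $j$, and the following holds for each fixed choice of weights. Every polynomial $g$ of degree at most $D+1$ satisfies*
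$$\sum_{j\ne l}\mathbb E_{x,f}\frac{(\partial_j\partial_lg(x))^2}{\cosh^2f_j\cosh^2f_l}\le(D+1)^2\langle g^2\rangle.$$

*Proof.* Choose a constant $C_0$ such that $J=A+C_0I\succ0$ on $\mathcal G$. Given $(x,y)$, draw $z\sim\mathcal N(Jx,J)$ and set $f=z+W^\top y$. Then $f_j-\ell_j-C_0x_j$ is Gaussian with variance $C_0$, so (8) gives the moment bound.

In the joint density of $(x,y,z)$ the quadratic term in $x$ cancels, and $x$ appears only through $e^{f\cdot x}$. Given $(y,z)$, the visible spins are therefore independent with means $\tanh f_j$. Expand $g$ in the orthonormal basis
$$\chi_S=\prod_{j\in S}(x_j-\tanh f_j)\cosh f_j.$$
The operator $\partial_j/\cosh f_j$ sends $\chi_S$ to $\chi_{S\setminus j}$ if $j\in S$, and to zero otherwise. Conditionally, the left side of the claim thus equals $\sum_S|S|(|S|-1)\widehat g(S)^2$. This is at most $(D+1)^2\,\mathbb E[g^2\mid y,z]$. Average over $(y,z)$. ∎

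Draw one fresh sample $x$ and define
$$T=\sum_a\phi'''(u_a)\,w_a^{\otimes3}.$$
For any tensors $Z_a$ of a common shape,
$$\Big\|\sum_aw_a\otimes Z_a\Big\|_F^2\le\|W\|^2\sum_a\|Z_a\|_F^2.\tag{9}$$
On $\mathcal G$, each fiber $T_{\cdot jl}\in\mathbb R^n$ therefore has norm at most $\varrho:=C\sqrt m/n$.

The algorithm forms the tensor $\widetilde T_{ijl}=\partial_j\partial_lp_i(x)$. It then projects every fiber $\widetilde T_{\cdot jl}$ onto the ball of radius $\varrho$. Call the result $\widehat T$.

**Lemma 3.4.** $\mathbb E_{\mathcal G}\|\widehat T-T\|_F^2\le C\alpha^{-1/2}\eta^{3/5}\log^2(1/\eta)\,m$.

*Proof.* We first compare $\nabla^3F_q$ with $T$. The entries of $T$ with a repeated index have total squared size at most $3n\varrho^2\le C$. On distinct indices, (1) and Taylor's theorem give
$$(\nabla^3F_q)_{ijl}=\sum_aW_{ai}W_{aj}W_{al}\Big[q'''(u_a)-q^{(4)}(u_a)\big(W_{ai}x_i+W_{aj}x_j+W_{al}x_l\big)+e_{aijl}\Big].$$
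Since $q$ is a fixed polynomial, (3) gives $\|\mathbb 1_{\mathcal G}e_{aijl}\|_2\le L/n$. We bound the three terms in mean squared Frobenius norm on $\mathcal G$.

- The first differs from $T$ by at most $C\sum_a\mathbb E\psi'''(u_a)^2\le Cm\eta^2$, by (9).
- The second contributes at most $m\cdot L/n$, again by (9).
- The third contributes at most $n^3(mLn^{-5/2})^2\le L$.

For large $n$ we get $\mathbb E_{\mathcal G}\|\nabla^3F_q-T\|_F^2\le Cn\eta^2$.

Next let $d_{jl}$ be the $(j,l)$ fiber of $\widetilde T-\nabla^3F_q$. Its coordinates are $\partial_j\partial_l(p_i-P_i)$. Cauchy-Schwarz and Lemmas 3.2 and 3.3 give
$$\mathbb E_{\mathcal G}\sum_{j,l}\|d_{jl}\|\le\big(CD^2n\eta^{6/5}\big)^{1/2}\Big(\sum_{j,l}\mathbb E_{\mathcal G}\cosh^2f_j\cosh^2f_l\Big)^{1/2}\le CDn^{3/2}\eta^{3/5}.$$
By the first part and Cauchy-Schwarz, the same bound holds for the fibers of $\widetilde T-T$. Finally,
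$$\|\widehat T_{\cdot jl}-T_{\cdot jl}\|^2\le2\varrho\,\|\widetilde T_{\cdot jl}-T_{\cdot jl}\|.$$
Summing over $j,l$ gives $CD\sqrt{mn}\,\eta^{3/5}$, as claimed. ∎

### 3.3 Decomposing the Tensor

The error in $\widehat T$ may erase some components and create others. The decomposition must therefore also limit the number of false components that it reports.

**Lemma 3.5.** *For $\Gamma\ge1$ and $\tau,\epsilon\in(0,1/10]$ there are $\gamma>0$ and a polynomial-time algorithm with the following guarantee as $m,n\to\infty$. Let $T=\sum_{a\le m}c_av_a^{\otimes3}$ with unit vectors $v_a\in\mathbb R^n$. Assume that*
$$\sum_av_av_a^\top\preceq\Gamma I,\qquad\max_{a\ne b}|v_a\cdot v_b|=o(1),\qquad|c_a|\le\Gamma,$$
*and that $|c_a|\ge\tau$ for all but $\epsilon m$ indices. Given $\widehat T$ with $\|\widehat T-T\|_F^2\le\gamma m$, the algorithm outputs $m$ unit vectors. With probability $1-o(1)$, after reordering and changing signs, all but $5\epsilon m$ of them satisfy $\|\widehat v_a-v_a\|\le\epsilon$.*

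*Proof.* Set $\zeta=\epsilon\tau^2/(48\Gamma^2)$ and $\kappa=\zeta/(8\Gamma^2)$. We take $\gamma$ sufficiently small in terms of these.

Write $T(z)$ for the matrix obtained by contracting one index of $T$ with $z$. By (9), $\|T(z)\|_F\le\Gamma^2\|z\|$. Also
$$\|T(v_a)-c_av_av_a^\top\|\le\Gamma^2\max_{b\ne a}|v_a\cdot v_b|=o(1).\tag{10}$$
Replace $\widehat T$ by its Frobenius projection onto the symmetric tensors $S$ with $\|S(z)\|_F\le\Gamma^2\|z\|$ for all $z$. This is a semidefinite program, and it does not increase the error. The residual $R=\widehat T-T$ now satisfies
$$\|R\|_F^2\le\gamma m,\qquad\|R(z)\|_F\le2\Gamma^2\|z\|.$$

*Step 1: candidates.* Repeatedly draw $g\sim\mathcal N(0,I)$, and compute a unit eigenvector $z$ of $\widehat T(g)$ with largest absolute eigenvalue. Put $\lambda=z^\top\widehat T(z)z$. Keep $z$ as a candidate if
$$|\lambda|\ge\tau/2\qquad\text{and}\qquad\|\widehat T(z)-\lambda zz^\top\|\le\zeta.$$

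Call $a$ *good* if $|c_a|\ge\tau$ and $\|R(v_a)\|_F\le\gamma^{1/4}$. Since $\sum_a\|R(v_a)\|_F^2\le\Gamma\gamma m$, all but $2\epsilon m$ indices are good.

Fix a good $a$ and write $g=g_av_a+g^\perp$. By symmetry, the slices of $\widehat T$ satisfy $\|\sum_i\widehat T_i^2\|\le\Gamma^4$. Fact 2.1 and Jensen's inequality give
$$\mathbb E\|\widehat T(g^\perp)\|\le b:=\Gamma^2\sqrt{2\log(2n)}.$$
With probability $n^{-O(1)}$, both $\|\widehat T(g^\perp)\|\le2b$ and $g_a\ge2b\gamma^{-1/4}$ hold. In that case $\widehat T(g)/g_a$ is within $3\gamma^{1/4}$ of $c_av_av_a^\top$, so $z$ is within $O(\gamma^{1/4}/\tau)$ of $\pm v_a$. For small $\gamma$, this vector is kept and lies within $\kappa/2$ of $\pm v_a$. With probability $1-o(1)$, polynomially many trials produce such a candidate for every good $a$.

*Step 2: honest candidates are accurate.* Call a candidate *honest* if $\|R(z)\|_F\le\zeta$. Then $\|T(z)-\lambda zz^\top\|\le2\zeta$, and so
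$$\tau/4\le|z^\top T(z)z|\le\Gamma^2\max_a|v_a\cdot z|.$$
Take the maximizing $a$. The identity $T(z)v_a=T(v_a)z$ and (10) give $|v_a\cdot z|\,\|c_av_a-\lambda z\|\le3\zeta$. Thus $z$ is within $24\Gamma^2\zeta/\tau^2=\epsilon/2$ of the line through $v_a$, and within $\epsilon$ of $\pm v_a$.

*Step 3: selection.* Let $s=\lceil\kappa^3m\rceil$. For as long as possible, select a candidate $z$ such that:

- (i) $|z\cdot z'|\le1/2$ for every earlier selection $z'$;
- (ii) the projection of $z$ onto the span of the last $s$ selections has norm at most $\kappa$.

By (i), honest selections approximate distinct $v_a$, so there are at most $m$ of them.

Consider a block of at most $s$ consecutive selections. Gram-Schmidt without normalization produces orthogonal vectors $\bar z$ of norm at most $1$, and (ii) gives $\|\bar z-z\|\le\kappa$. A dishonest $z$ has $\|R(\bar z)\|_F\ge\zeta/2$, while $\sum\|R(\bar z)\|_F^2\le\gamma m$. The block therefore contains at most $4\gamma m/\zeta^2\le\epsilon s/(64\Gamma)$ dishonest selections. Their total number $t$ satisfies $t\le\epsilon(m+t+s)/(64\Gamma)$, so $t\le\epsilon m/(16\Gamma)$.

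At termination, the candidate of each good $a$ violates (i) or (ii).

- If it violates (ii), then $v_a$ has projection at least $\kappa/2$ onto a fixed space of dimension at most $s$. This happens for at most $4\Gamma s/\kappa^2\le\epsilon m$ indices.
- If it violates (i), then $|v_a\cdot z'|\ge1/4$ for some selection $z'$. Dishonest selections account for at most $16\Gamma t\le\epsilon m$ such indices. An honest $z'$ with this property approximates $\pm v_a$ itself.

All but $4\epsilon m$ indices are thus matched. Truncating or padding the list to length $m$ loses at most $t\le\epsilon m$ more. ∎

**Proof of Theorems 1.2 and 1.4.** Take $v_a=w_a/\|w_a\|$ and $c_a=\phi'''(u_a)\|w_a\|^3$. On $\mathcal G$, the three displayed assumptions of Lemma 3.5 hold with $\Gamma=C$. By Lemma 2.5, for a standard Gaussian $Z$,
$$\Pr\big[|\phi'''(u_a)|\le t\big]\le C\Pr\big[|\phi'''(rZ)|\le t\big]^{1/2}.$$
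The right side tends to zero with $t$, uniformly for $1/C\le r\le C$. By Markov's inequality, there is $\tau>0$ for which the assumption on small coefficients holds with probability $1-\epsilon-o(1)$. This fixes $\gamma$. In the SK model, $\gamma$ does not depend on $\alpha\le1$.

It remains to make the bound of Lemma 3.4 at most $\epsilon\gamma m$. In the RBM, choose $\eta$ small. In the SK model the bound is $C\alpha^{1/10}\log^2(1/\alpha)\,m$, so choose $\alpha_0$ small.

Lemma 3.5 then applies and succeeds with probability $1-2\epsilon-o(1)$. The rows $\widehat w_a=r\widehat v_a$ satisfy
$$\operatorname{dist}(\widehat W,W)^2\le(\epsilon^2+20\epsilon+o(1))\|W\|_F^2.$$
Rescaling $\epsilon$ proves both theorems. ∎

## 4 Recovering Every Weight

We now prove Theorem 1.3, so $B=0$ and $m\le n^K$. Accurate regression lets us evaluate derivatives of $F$ at a single sample. From these we obtain a rough estimate of every hidden spin, which gradient descent then refines.

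### 4.1 Simulating Queries

**Lemma 4.1.** *Fix constants $k_1,K_1$, and let $x$ be a fresh sample. With probability $1-O(1/n)$, one can compute all entries of $\nabla^lF(x)$, for $1\le l\le k_1$, to within $\delta=n^{-K_1}$. The running time is as in Theorem 1.3.*

*Proof.* We first show that
$$\mathbb E_{\mathcal G}\,e^{4|h_i|}\le n^C.\tag{11}$$
Lemma 2.5 does not suffice, since $\Sigma$ is large at a visible spin when $m\gg n$.

Write $F=\bar F+x_ih_i$, and condition on all the weights except the signs of the couplings at $i$. The function $\bar F$ does not depend on these signs. For fixed $x$,
$$h_i=\sum_jA_{ij}x_j+\sum_a\tfrac12\big[\phi(u_a^i+W_{ai})-\phi(u_a^i-W_{ai})\big]$$
is a Rademacher sum in them. The term indexed by $a$ vanishes at $u_a^i=0$ and is $|W_{ai}|$-Lipschitz in $u_a^i$.

Let $W^{-i}$ be $W$ without column $i$. Whenever the conditioning is compatible with $\mathcal G$, the squared coefficients of the Rademacher sum add up to at most
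$$\sum_jA_{ij}^2+n\|W^{-i}\|^2\max_aW_{ai}^2\le C(1+\sigma^4nN)\log n\le C\log n.$$
The other visible spins have density at most $\cosh h_i$ with respect to the probability measure proportional to $e^{\bar F}$. Averaging $e^{5|h_i|}$ over the signs proves (11).

By (5), (7) and (11), $\mathbb E_{\mathcal G}\operatorname{kl}(h_i,p_i)\le n^C\eta^2$. Let $\mathcal Z$ be the set of points at which $|p_i-h_i|>\delta$ for some $i$. By (6) and Cauchy-Schwarz,
$$\Pr[\mathcal G,\ x\in\mathcal Z]\le\frac2\delta\sum_i\mathbb E_{\mathcal G}\big[\operatorname{kl}(h_i,p_i)^{1/2}\cosh h_i\big]\le\frac{n^C\eta}\delta.$$

Let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped. For any set $\mathcal Y$ determined by the weights and the training data,
$$\Pr[\mathcal G,\ x^{\oplus j}\in\mathcal Y]=\mathbb E_{\mathcal G}\big[\mathbb 1_{\mathcal Y}(x)e^{-2x_jh_j}\big]\le n^C\Pr[\mathcal G,\ x\in\mathcal Y]^{1/2}.$$
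Iterate this bound, and take $\eta$ to be a sufficiently small inverse polynomial. With probability $1-O(1/n)$, the Hamming ball of radius $k_1$ around $x$ then avoids $\mathcal Z$. Differences of the $p_i$ give the required entries.

In general, (4) holds with $D=O(\log^2n)$. If $m\ge n^{1+1/K}$, then $r\le\beta n^{-1/(4K)}$, and (4) holds with constant $D$. ∎

### 4.2 The Tensors of a Single Hidden Spin

Set $d=6(K+2)$ and $k=2d+1$. Apply Lemma 4.1 with $k_1=3k$ and a sufficiently large $K_1$, and fix its sample $x$. We work on $\mathcal G$ and on the event that $|u_a|\le U:=C\sqrt{\log n}$ for all $a$. By (3), the latter has probability $1-O(1/n)$.

Let $v_a=w_a/r$, so that $\|v_a\|_\infty\le\omega:=C\sqrt{\log n/n}$. We treat $u_a$ as a separate unknown and write $\theta_a^*=(v_a,u_a)$. For $l\ge3$, define
$$S_l(v,u)=r^{-l}\,\nabla^l_{x'}\,\phi\big(u+rv\cdot(x'-x)\big)\Big|_{x'=x},\qquad S_l^0(v,u)=\phi^{(l)}(u)\,v^{\otimes l}.$$
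For $k\le l\le3k$, we know
$$T_l:=r^{-l}\nabla^lF(x)=\sum_aS_l(\theta_a^*)$$
up to Frobenius error $n^C\delta$, and we may take the estimates to be symmetric.

By (1) and (2), $S_l(v,u)$ agrees on distinct indices with
$$\int(\mathrm i\xi)^{l-2}e^{\mathrm i\xi u}\,v[\xi]^{\otimes l}\,\nu(d\xi),\qquad v[\xi]_i=\int_0^{v_i}e^{-2\mathrm ir\xi x_it}\,dt.\tag{12}$$
Here $|v[\xi]_i|\le|v_i|$ and $|v[\xi]_i-v_i|\le r|\xi|v_i^2$. The derivative of $v[\xi]_i$ in $v_i$ has modulus $1$ and is within $2r|\xi v_i|$ of $1$. All moments of $\nu$ are finite.

Let $\mathrm d$ denote the derivative in $\theta=(v,u)$. For $\|v\|\le2$ and $\|v\|_\infty\le\omega$, these bounds give
$$\|S_l(\theta)-S_l^0(\theta)\|_F\le C\omega,\qquad\|\mathrm dS_l(\theta)\Delta-\mathrm dS_l^0(\theta)\Delta\|_F\le C\omega\|\Delta\|.\tag{13}$$
Entries with a repeated index are covered because any two positions include a factor $v$, whose entries are at most $\omega$.

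The following facts about $\phi$ are proved in Appendix A.

**Lemma 4.2.** *For $|u|,|u'|\le U$:*

*(a) the matrix $\begin{pmatrix}k\phi^{(k)}(u)&\phi^{(k+1)}(u)\\(k+1)\phi^{(k+1)}(u)&\phi^{(k+2)}(u)\end{pmatrix}$ has least singular value at least $e^{-2U}/C$;*

*(b) $|u-u'|\le Ce^{CU}\max_{k\le l\le3k}|\phi^{(l)}(u)-\phi^{(l)}(u')|^{1/C}$.*

In particular, $\phi^{(k)}(u_a)^2+\phi^{(k+1)}(u_a)^2\ge1/L$.

The next lemma shows that different hidden spins barely interfere. Let
$$\mathcal V_a=\{v:\|v-v_a\|\le2n^{-1/3},\ \|v\|_\infty\le\omega\}.$$

**Lemma 4.3.** *Let $v\in\mathcal V_a$ and $v'\in\mathcal V_b$ with $a\ne b$. For $l\le3k$ and any $I\subseteq[n]$ of bounded size,*
$$\Bigg|\sum_{\substack{i_1,\dots,i_l\notin I\\\text{distinct}}}\ \prod_{j=1}^lv[\xi]_{i_j}v'[\xi']_{i_j}\Bigg|\le C(1+|\xi|+|\xi'|)^l\,n^{-l/3}.$$

*Proof.* Put $z_i=v[\xi]_iv'[\xi']_i$. Since $|v\cdot v'|\le Cn^{-1/3}$,
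$$\Big|\sum_{i\notin I}z_i\Big|\le C(1+|\xi|+|\xi'|)n^{-1/3}.$$
For $2\le s\le l$ we have $\sum_i|z_i|^s\le n\omega^{2s}\le n^{-s/3}$. By Newton's identities, the sum in the lemma is a fixed linear combination of products of power sums of the $z_i$, $i\notin I$, of total degree $l$. ∎

### 4.3 An Initial Estimate

**Lemma 4.4.** *There is a constant $c\in(0,1/3]$ such that, in polynomial time and with probability $1-O(1/n)$, one can find pairs $(v_a^0,u_a^0)$ that satisfy*
$$\|v_a^0-v_a\|\le n^{-1/3},\qquad\|v_a^0\|_\infty\le\omega,\qquad|u_a^0-u_a|\le n^{-c}$$
*for every $a$, after permuting and negating hidden spins.*

*Proof.* *Step 1: almost diagonal matrices.* Contract one index of $T_k$ with a standard Gaussian $g\in\mathbb R^n$. Contract two indices of $T_{k+1}$ with an independent standard Gaussian $g'\in\mathbb R^{n^2}$. Add the results, and view the sum as a symmetric $n^d\times n^d$ matrix $M=\sum_aM_a$.

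Replacing $S_l$ by $S_l^0$ turns $M_a$ into $M_a^0=\lambda_ab_ab_a^\top$, where
$$b_a=v_a^{\otimes d},\qquad\lambda_a=\phi^{(k)}(u_a)\,g\cdot v_a+\phi^{(k+1)}(u_a)\,g'\cdot v_a^{\otimes2}.$$
By (13) and Gaussian concentration, with probability $1-O(1/n)$ we have, for all $a$,
$$\|M_a-M_a^0\|_F\le Ln^{-1/2},\qquad|\lambda_a|\le L,\qquad\|g\|,\|g'\|\le2n.$$

Let $a\ne b$, $X\in\{M_a,M_a^0\}$ and $Y\in\{M_b,M_b^0\}$. Expand the $(I,I')$ entry of $XY$ using (12). Fix the contracted indices, and apply Lemma 4.3 to the $d$ inner indices, taking frequency zero for a factor $M^0$. If both factors are of that kind, use $|b_a\cdot b_b|\le n^{-d/3}$ instead. Each contraction costs a factor at most $Cn$, so
$$|(XY)_{I,I'}|\le Cn^{2-d/3}\,|(b_a)_I|\,|(b_b)_{I'}|.$$
Thus $\|XY\|\le Cn^{2-d/3}$, and Fact 2.2 gives
$$\Big\|M-\sum_aM_a^0\Big\|\le Ln^{-1/2}+Cmn^{1-d/6}\le Ln^{-1/2}.$$

By Gershgorin's theorem, the Gram matrix of the $b_a$ is within $Ln^{-1/2}$ of the identity. Polar decomposition then gives orthonormal vectors $e_a$, independent of $g$ and $g'$, with $\|e_a-b_a\|\le Ln^{-1/2}$ and
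$$\Big\|M-\sum_a\lambda_ae_ae_a^\top\Big\|\le Ln^{-1/2}.\tag{14}$$
The same bound holds for the computed version of $M$.

*Step 2: joint eigenvectors.* Repeat the construction independently $s=60(K+1)$ times. This gives matrices $M^1,\dots,M^s$ and vectors $\boldsymbol\lambda_a\in\mathbb R^s$.

The coordinates of $\boldsymbol\lambda_a$ are independent Gaussians of variance at least $1/L$, by Lemma 4.2(a). The same holds for $\boldsymbol\lambda_a-\boldsymbol\lambda_b$, since $v_a$ and $v_b$ are nearly orthogonal. Except with probability $Cm^2(Ln^{-1/20})^s\le1/n$, the points $0,\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m$ are pairwise at least $n^{-1/20}$ apart.

Consider each of the polynomially many grid points $\boldsymbol\lambda\in(n^{-1}\mathbb Z\cap[-n,n])^s$ with $\|\boldsymbol\lambda\|\ge n^{-1/20}/2$. By an eigenvector computation, find a unit vector $z$ that minimizes
$$\sum_{j\le s}\|(M^j-\lambda^jI)z\|^2.$$
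Keep $z$ if the minimum is at most $n^{-4/5}$. For a kept vector, (14) gives
$$\sum_a\|\boldsymbol\lambda_a-\boldsymbol\lambda\|^2(z\cdot e_a)^2+\|\boldsymbol\lambda\|^2\|z^\perp\|^2\le4n^{-4/5},$$
where $z^\perp$ is the part of $z$ orthogonal to all the $e_a$. At most one $\boldsymbol\lambda_a$ is closer than $n^{-1/20}/2$ to $\boldsymbol\lambda$. So there is exactly one such $a$, and $z$ is within $Cn^{-7/20}$ of $\pm b_a$. Conversely, the grid point nearest to each $\boldsymbol\lambda_a$ yields a kept vector.

Reshape each kept $z$ as an $n\times n^{d-1}$ matrix. Its top left singular vector is within $Cn^{-7/20}\le n^{-1/3}$ of $\pm v_a$. Remove duplicates, which have inner product near $\pm1$, and clip the coordinates to $[-\omega,\omega]$. This gives the $v_a^0$. We fix the sign of each hidden spin to agree with $v_a^0$.

*Step 3: the fields.* By (13) and Lemma 4.3, for $k\le l\le3k$,
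$$T_l\cdot(v_a^0)^{\otimes l}=\phi^{(l)}(u_a)+O(n^{-1/3})+O(mn^{-l/3}).$$
Choose $u_a^0$ in a $1/n$-grid of $[-U,U]$ to match the computed values best in maximum norm. Lemma 4.2(b) gives $|u_a^0-u_a|\le n^{-c}$ for some constant $c\in(0,1/3]$. ∎

### 4.4 Refinement

Let $\mathcal B$ be the product over $a$ of the convex sets
$$\{(v,u):\|v-v_a^0\|\le n^{-1/3},\ \|v\|_\infty\le\omega,\ |u-u_a^0|\le n^{-c}\}.$$
It contains $\theta^*=(\theta_a^*)_a$. Define the efficiently computable map
$$\Phi(\theta)=\Big(\sum_aS_k(\theta_a),\ \sum_aS_{k+1}(\theta_a)\Big).$$

**Lemma 4.5.** *For all $\theta,\theta'\in\mathcal B$ and all $\Delta$,*
$$\mathrm d\Phi(\theta)\Delta\cdot\mathrm d\Phi(\theta')\Delta\ge\|\Delta\|^2/L,\qquad\|\mathrm d\Phi(\theta)\|\le C.$$

*Proof.* Expand the inner product over pairs $a,b$ of hidden spins.

Suppose $a\ne b$. By (12), $\mathrm dS_l(\theta_a)\Delta_a$ is an integral of sums of product tensors, restricted to distinct indices. In each product, all factors but at most one are $v[\xi]$. In the inner product for the pair $a,b$, fix the indices in the at most two exceptional positions, and apply Lemma 4.3 to the rest. Then sum over the exceptional indices by Cauchy-Schwarz. The pair contributes at most $Cn^{-(k-2)/3}\|\Delta_a\|\|\Delta_b\|$. All such pairs together contribute $O(\|\Delta\|^2/n)$.

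For $a=b$, (13) and the diameter of the $a$-th factor of $\mathcal B$ give
$$\|\mathrm dS_l(\theta_a)\Delta_a-\mathrm dS_l^0(\theta_a^*)\Delta_a\|_F\le Cn^{-c}\|\Delta_a\|,$$
and the same holds for $\theta_a'$. Write $\Delta_a=(tv_a+z,\ t')$ with $z\perp v_a$. Then
$$\|\mathrm dS_l^0(\theta_a^*)\Delta_a\|_F^2=\big(l\phi^{(l)}(u_a)t+\phi^{(l+1)}(u_a)t'\big)^2\|v_a\|^{2l}+l\,\phi^{(l)}(u_a)^2\|z\|^2\|v_a\|^{2l-2}.$$
By Lemma 4.2(a), the sum over $l=k,k+1$ lies between $\|\Delta_a\|^2/L$ and $C\|\Delta_a\|^2$. The error terms above are polynomially small, so both claims follow. ∎

**Proof of Theorem 1.3.** Let $\widehat\Phi$ be our estimate of $(T_k,T_{k+1})=\Phi(\theta^*)$. Starting from the output of Lemma 4.4, iterate
$$\theta\leftarrow\operatorname{Proj}_{\mathcal B}\Big(\theta-\tfrac1n\,\mathrm d\Phi(\theta)^\top\big(\Phi(\theta)-\widehat\Phi\big)\Big).$$
With $\Delta=\theta-\theta^*$, we have $\Phi(\theta)-\Phi(\theta^*)=\int_0^1\mathrm d\Phi(\theta^*+t\Delta)\Delta\,dt$. Lemma 4.5 therefore gives
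$$\|\Delta_{\mathrm{new}}\|\le\Big(1-\frac2{Ln}+\frac C{n^2}\Big)^{1/2}\|\Delta\|+n^C\delta.$$
After $n^2$ steps, $\|\Delta\|\le n^C\delta$.

Output $\widehat w_a=r\widehat v_a$, where the $\widehat v_a$ come from the last iterate. For $i<j$, let $\widehat A_{ij}=\widehat A_{ji}$ be the estimate of $\partial_i\partial_jF(x)$ minus $\sum_a\partial_i\partial_j\phi(\widehat w_a\cdot x)$. Since $\phi$ is $1$-Lipschitz, all weights are accurate to $n^C\delta$.

The two energy functions then differ by at most $n^C\delta$ at every $(x,y)$, so the total variation distance is $O(n^C\delta)$. These constants do not depend on $K_1$. Taking $K_1$ large proves the theorem. ∎

## References

[AHS85] D. Ackley, G. Hinton, T. Sejnowski. A learning algorithm for Boltzmann machines. *Cognitive Science*, 1985.

[BB19] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

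[BB20] G. Bresler, R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. NeurIPS, 2020.

[BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BKM19] G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. STOC, 2019.

[CK24] G. Chandrasekaran, A. Klivans. Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174.

[DF21] A. Decelle, C. Furtlehner. Restricted Boltzmann machine, recent advances and mean-field theory. arXiv:2011.11307.

[DKY25] C. Daskalakis, V. Kandiros, R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.

[EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.

[FVD21] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 2021.

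[GKK20] S. Goel, A. Klivans, F. Koehler. From Boltzmann machines to neural networks and back again. NeurIPS, 2020.

[GM24] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. STOC, 2024.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

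[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Derivatives of the Activation

**Proof of Lemma 4.2.** Put $t=\tanh u$. Then $\phi^{(l)}(u)=Q_l(t)$, where $Q_2=1-t^2$ and $Q_{l+1}=(1-t^2)Q_l'$. By induction and Rolle's theorem, $Q_l$ has degree $l$ and has $l$ simple zeros in $[-1,1]$, including $\pm1$. Let $f=\phi^{(k)}$, and let $t_1,\dots,t_k$ be the zeros of $Q_k$.

(a) Away from the zeros of $f$,
$$\frac{f'}f=\sum_j\frac{1-t^2}{t-t_j}.$$
The $j$-th term has $t$-derivative $-1-(1-t_j^2)/(t-t_j)^2<0$. Hence $ff''-f'^2<0$ at these points. The inequality also holds at the zeros of $f$, because they are simple.

The determinant of the matrix is $k(ff''-f'^2)-f'^2<-f'^2$. Divide the matrix by $1-t^2$. Its entries become polynomials in $t$, and its determinant is negative on $(-1,1)$. At the endpoints the determinant is at most $-Q_k'(\pm1)^2<0$. Compactness and $1-t^2\ge e^{-2U}$ prove (a).

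(b) Suppose that $\phi^{(l)}(u)=\phi^{(l)}(u')$ for $k\le l\le3k$. Then $s\mapsto f(u+s)-f(u'+s)$ vanishes to order at least $2k+1$ at $0$. It is a rational function of $e^{2s}$ of degree at most $2k$, so it vanishes identically. Since $f$ is nonzero and tends to zero at infinity, it is not periodic. Hence $u=u'$.

On $[-1,1]^2$, define
$$G(t,t')=\max_{k\le l\le3k}|Q_l(t)-Q_l(t')|,\qquad H(t,t')=(1-t^2)(1-t'^2)|t-t'|.$$
We have shown that every zero of $G$ is a zero of $H$. For continuous semialgebraic functions on a compact semialgebraic set with this property, Łojasiewicz's inequality [BCR98, Section 2.6] gives $H^C\le CG$ for some constant $C$. For $|u|,|u'|\le U$ we have
$$|u-u'|\le e^{2U}|t-t'|\le e^{6U}H(t,t'),$$
which proves (b). ∎
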